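# A Short Proof of the Optimality of Distributed Mallows $C_L$ Averaging for Ridge Regressions, with a Corrected Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Wan, Zou and You combine ridge estimators from $K$ data subsets by a Mallows criterion. Their main theorem states that the resulting weights are asymptotically optimal in squared error loss, under bounded $4G$th error moments and two further conditions. We give a short proof in which one tangent-plane inequality replaces the usual uniform comparison of loss and risk. Like the original proof, ours requires nonrandom tuning parameters and independent errors with variances bounded away from zero. It yields the theorem under its original conditions when $G=1$ or $K$ is bounded. For every $G\ge2$, a counterexample with diverging $K$ shows that the original statement is false. Our proof covers all $G$ once the factor $K^2$ in the growth condition is replaced by $K^{2G}$.

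**Keywords:** Asymptotic optimality, convexity, divide and conquer, Mallows model averaging, ridge regression.

## 1. Introduction

Ridge regression (Hoerl and Kennard, 1970) is easily adapted to data held on several machines: each machine fits its own estimator, and the fits are averaged. Zhang et al. (2015) analysed equal weights, and Dobriban and Sheng (2020) derived optimal weights in a random-effects model. Zhang, Wan, Zou and You (n.d.), hereafter ZWZY, choose the weights by a Mallows criterion. Their main result, Theorem 1, asserts that the loss at the chosen weights, divided by the smallest loss on the simplex, tends to one in probability. Our references to ZWZY concern that manuscript. We have not compared its conditions with those of the journal article by the same authors (Zhang et al., 2025).

Optimality results of this kind descend from Li (1987) and Hansen (2007). Wan et al. (2010) treated continuous weights, and Zhang (2021) gave alternative conditions for least squares candidates. ZWZY follow the proof of Wan et al. (2010), which shows that the criterion, the loss and the risk agree uniformly on the simplex. This takes four tail estimates. The two longest compare loss with risk and range over all $K^2$ pairs of candidates. A related literature gives finite-sample oracle inequalities. Bellec (2018) considered Mallows weights under Gaussian errors, and Peng (2025) bounded the risk for projection estimators under fourth moments. Peng (2026) used chaining to bound the excess loss for affine estimators with bounded operator norms and sub-Gaussian errors.

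The object of this paper is to remove the uniform comparison of loss and risk. The criterion differs from the loss by an affine function of the weights, so the excess loss is easy to bound. All that remains is a lower bound on the smallest loss. Since the loss is convex, its tangent plane at the risk-minimising weight supplies one. Both steps involve only functions that are linear in the weights, and a single moment calculation handles them together.

The reduction to vertices and the use of Whittle's (1960) inequality are taken from Wan et al. (2010). The convexity facts are classical: they are the linear lower bound of Frank and Wolfe (1956) and the optimality criterion for the nearest point of a polytope (Wolfe, 1976). Cui and Yang (2026) use the same first-order condition to compare oracle risks. We are not aware of an earlier use of these facts to bound the realised oracle loss in a proof of asymptotic optimality.

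The theorem of ZWZY cannot be proved in its full printed generality, because it is false for each moment index $G\ge2$ when $K$ may diverge. We prove it under its original conditions for $G=1$ and for bounded $K$. For general $G$, we prove it under a condition weaker than the one the original argument needs. Throughout, we keep the assumptions on the tuning parameters and errors that this argument uses tacitly (Condition 0 below).

Section 2 describes the estimator. Section 3 states the optimality results, Section 4 gives the counterexamples, and Section 5 concludes. The optimality results are proved in the Appendix.

## 2. Ridge Regression Estimation and Averaging

### 2.1. Model framework and estimation

Let $Y=\mu+\varepsilon\in\mathbb R^N$, where $\mathbf E\varepsilon=0$ and $\mathbf{Var}(\varepsilon)=\Omega$ is diagonal. The $N\times p$ design $X$ is treated as fixed. ZWZY write $\mu=X\beta$, but our optimality results allow any $\mu$. Limits are taken as $N\to\infty$, and $K$ and $p$ may depend on $N$.

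The $k$th of the $K$ subsets has size $N_k$, data $(Y_k,X_k)$, mean $\mu_k$ and covariance matrix $\Omega_k$. Given $\lambda_k\ge0$ such that $D_k=X_k^TX_k+N_k\lambda_kI_p$ is invertible, put

$$\hat\beta_k=D_k^{-1}X_k^TY_k,\qquad P_k=X_kD_k^{-1}X_k^T .$$

Then $X\hat\beta_k=M_kY$, where the $N\times N$ matrix $M_k$ has $XD_k^{-1}X_k^T$ as its $k$th block of columns and zeros elsewhere. Its $k$th diagonal block is $P_k$. For $W$ in the simplex $H=\{W\in[0,1]^K:\sum_kw_k=1\}$, define

$$\hat\beta(W)=\sum_{k=1}^Kw_k\hat\beta_k,\qquad \hat\mu(W)=X\hat\beta(W)=\sum_{k=1}^Kw_kM_kY .$$

### 2.2. Global Mallows $C_L$ criterion

Let $\hat W^*$ be a minimiser over $H$ of

$$HC_g(W)=\|Y-\hat\mu(W)\|^2+2\sum_{k=1}^Kw_kF_k,\qquad F_k=tr(P_k\Omega_k)=tr(M_k\Omega).\tag{1}$$

ZWZY also consider two cases with unknown variances.

* *Heteroscedastic subsets.* Here $\Omega_k=\sigma_k^2I_{N_k}$, and $\sigma_k^2$ is replaced in (1) by $\hat\sigma_k^2=\|(I-P_k)Y_k\|^2/N_k$. The minimiser is denoted by $\hat W$.
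* *Homoscedastic subsets.* Here $\Omega=\sigma^2I_N$, and $\sigma^2$ is replaced by $\hat\sigma^2=\sum_k\|(I-P_k)Y_k\|^2/N$. The minimiser is denoted by $\hat W'$.

## 3. Theoretical Results

### 3.1. Global optimality with known variances

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms. Write

$$L(W)=\|\hat\mu(W)-\mu\|^2,\qquad R(W)=\mathbf EL(W),\qquad \xi_N=\inf_{W\in H}R(W).$$

We assume $\xi_N>0$. The risk of the $k$th estimator is $R_k=\mathbf E\|M_kY-\mu\|^2\ge\xi_N$. We use the following conditions.

**Condition 0.** The $\lambda_k$ are nonrandom. The errors are independent, with variances at least a constant $\underline\sigma^2>0$.

**Condition 1.** $\max_i\mathbf E|\varepsilon_i|^{4G}\le\kappa$ for a constant $\kappa$ and a fixed integer $G\ge1$.

**Condition 2.** $\sum_{k=1}^K\|M_k\|^2=O(K^2)$.

**Condition 3.** $K^2\xi_N^{-2G}\sum_{k=1}^KR_k^G\to0$.

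Conditions 1–3 are exactly those of ZWZY, since $\|M_k\|^2=\lambda_{\max}(D_k^{-1}X_k^TX_kD_k^{-1}X^TX)$.

Condition 0 records what their proof uses without listing it. Although they propose choosing $\lambda_k$ by $C_p$, their risk formula (11) and their moment bounds treat $\lambda_k$ as a constant. Whittle's inequality requires independence. Their display (A.10) bounds $\|M_k\|_F^2$ by a multiple of $R_k$, which requires the lower bound on the variances. Section 4.2 shows that neither assumption on the errors can simply be dropped.

Define

$$\rho=\max\{1,\|M_1\|,\dots,\|M_K\|\},\qquad \eta_N=\rho^{2G}\xi_N^{-2G}\sum_{k=1}^KR_k^G .$$

**Theorem 1.** *Let Conditions 0 and 1 hold. There is a constant $C$, depending only on $(G,\kappa,\underline\sigma)$, such that for every $0<t\le1$, with probability at least $1-Ct^{-2G}\eta_N$,*

$$\inf_{W\in H}L(W)>0\quad\text{and}\quad L(\hat W^*)\le(1+t)\inf_{W\in H}L(W).\tag{2}$$

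*Consequently, if $\eta_N\to0$, then*

$$\frac{L(\hat W^*)}{\inf_{W\in H}L(W)}\xrightarrow{p}1.\tag{3}$$

*In particular, $\eta_N\to0$ and (3) holds in each of the following cases:*

*(a) Conditions 2 and 3 hold, and either $G=1$ or $K$ is bounded.*

*(b) Condition 2 holds, and Condition 3 holds with $K^{2G}$ in place of $K^2$.*

*Proof.* See the Appendix. □

Theorem 1 covers every case that the argument of ZWZY reaches. The last inequalities in their (A.9) and (A.10) contain the factor $\sum_l\|M_l\|^2$, whereas the preceding lines give $\sum_l\|M_l\|^{2G}$. With the exponent restored, their argument needs

$$\Big(1+\sum_{l=1}^K\|M_l\|^{2G}\Big)\,\xi_N^{-2G}\sum_{k=1}^KR_k^G\to0,$$

and this implies $\eta_N\to0$.

**Remark 1.** For every $G$, Conditions 0, 1 and 3 already give $L(\hat W^*)-\inf_HL=o_p(\xi_N)$. This follows from (A.2) and (A.4) below, because the factor $\rho$ is not needed in (A.4) when $g=\varepsilon$. Since $L(W)\ge\min_b\|\mu-Xb\|^2$, these three conditions also give (3) for misspecified models with $\xi_N=O(\min_b\|\mu-Xb\|^2)$.

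**Remark 2.** The proof of (2) applies to any nonrandom matrices $M_k$, with $F_k=tr(M_k\Omega)$. For orthogonal projections, $\rho=1$. With known variances, it therefore removes the factor $K$ from the condition $K\xi_N^{-2G}\sum_kR_k^G\to0$ of Wan et al. (2010). Peng (2025, Corollary 1) removed this factor, with $G=1$, for optimality in risk. Here it is removed for optimality in loss.

### 3.2. Global optimality with estimated variances

Let $\tilde p$ be the largest diagonal entry of $P_1,\dots,P_K$.

**Condition 4.** $\gamma_N:=\tilde p\sum_{k=1}^K\{\|(I-P_k)\mu_k\|^2+tr(P_k\Omega_k)\}=o(\xi_N)$.

This consists of part (ii) and the second clause of part (iv) of ZWZY's Condition 4. We do not need the other parts, nor the restrictions (15) and (17) in their Theorems 2 and 3.

**Theorem 2.** *Let Conditions 0, 1 and 4 hold, and let $\eta_N\to0$, as in case (a) or (b) of Theorem 1. Then (3) holds with $\hat W$ in place of $\hat W^*$ for heteroscedastic subsets, and with $\hat W'$ in place of $\hat W^*$ for homoscedastic subsets.*

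*Proof.* See the Appendix. □

## 4. Counterexamples

Xu and Zhang (2024) showed that loss optimality can fail when nested least squares candidates include a true model of fixed dimension. In the examples below it fails even though $\xi_N\to\infty$.

### 4.1. The growth condition

**Proposition 1.** *For every integer $G\ge2$, there is a sequence of linear models with $p=1$, independent standard normal errors, equal subset sizes and $K\to\infty$, which satisfies Conditions 0–3 and has*

$$\mathbf P\Big\{L(\hat W^*)>0=\inf_{W\in H}L(W)\Big\}\ge0.07 .$$

*In these models, Condition 3 holds even with $K^r$ in place of $K^2$, for any $r<2G-1$.*

*Proof.* Take $\beta=1$, $K\ge2$ and any common subset size $n$. Set $X_k=a_kn^{-1/2}(1,\dots,1)^T$ and $\lambda_k=a_k^2/n$, where $a_1=1$ and $a_2=\dots=a_K=\sqrt K$. Put $S=\sum_ka_k^2=K^2-K+1$. Let $u_k$ be $n^{-1/2}$ times the sum of the errors in subset $k$, so that the $u_k$ are independent standard normal variables. Then

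$$\hat\beta_k=\frac{1+u_k/a_k}{2},\qquad L(W)=S\{\hat\beta(W)-1\}^2,\qquad R(W)=\frac S4\Big(1+\sum_k\frac{w_k^2}{a_k^2}\Big)\in\Big[\frac S4,\frac S2\Big].$$

Moreover $\|M_k\|^2=S/(4a_k^2)$. Hence

$$\sum_k\|M_k\|^2\le K^2/2,\qquad \xi_N^{-2G}\sum_kR_k^G\le8^GKS^{-G}=O(K^{1-2G}),$$

which verifies the conditions.

Every $F_k$ equals $1/2$, so the penalty in (1) is constant. Thus $\hat\beta(\hat W^*)$ is the point of $\mathcal I=[\min_k\hat\beta_k,\max_k\hat\beta_k]$ nearest to the full-sample least squares estimator $\hat\beta_{LS}$.

The event $\{u_1>1,\,u_2<0\}$ has probability greater than $0.07$. On this event, $1$ is an interior point of $\mathcal I$, so $\inf_HL=0$. Also, $\hat\beta(\hat W^*)$ can then equal $1$ only if $\hat\beta_{LS}=1$, which has probability zero. □

The failure also occurs with identical subset designs and tuning parameters chosen by $C_p$. Take $n=1$ and all $a_k=1$, so that the observations $y_k$ are independent $N(1,1)$ variables. Minimising the local $C_p$ over $\lambda_k\in[0,\infty]$ gives $\hat\beta_k=s_ky_k$, with $s_k=(1-y_k^{-2})_+$.

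The function $y\min(1,y^{-2})$ is odd and is positive for $y>0$, so these estimators have a common nonzero bias. It follows that $R(W)$ is of exact order $K$, uniformly on $H$. As $\|M_k\|^2\le K$, Conditions 1–3 hold for $G\ge4$.

Up to a term free of $W$, the criterion is $K\{\hat\beta(W)-\bar y\}^2+2\sum_kw_ks_k$. With probability tending to one, $\mathcal I$ contains both $1$ and $\bar y$. In that case $\inf_HL=0$ and $K\{\hat\beta(\hat W^*)-\bar y\}^2\le2$. Then $L(\hat W^*)>0$ whenever the $\chi_1^2$ variable $K(\bar y-1)^2$ exceeds $2$, so (3) fails.

### 4.2. The error assumptions

Take $G=1$ and two subsets of size $n$, with $X_1=I_n$, $\lambda_1=0$, $X_2=0$ and $\lambda_2>0$. Let $\mu=X\beta$, $\Omega=\sigma^2I_{2n}$ and $\|\beta\|^2=n\sigma^2=:m$. Then $R(W)=m(w_1^2+w_2^2)$, and Conditions 2 and 3 hold if $m\to\infty$.

On the event $\{\varepsilon=0\}$ we have $L(W)=m(1-w_1)^2$ and $HC_g(W)=m(1+w_1^2)$. Hence $L(\hat W^*)=m$ while $\inf_HL=0$. Each of the following error laws satisfies Condition 1, has $m\to\infty$, and keeps $\mathbf P(\varepsilon=0)$ away from zero.

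* *Independent errors with vanishing variance.* Each error equals $\pm n^{1/4}$ with probability $1/(2n)$ each, and is zero otherwise. Here $m=\sqrt n$ and $\mathbf P(\varepsilon=0)\to e^{-2}$.
* *Uncorrelated errors with unit variance.* The vector $\varepsilon$ is zero with probability $1/2$ and is drawn from $N(0,2I_{2n})$ otherwise. Here $m=n$.

## 5. Concluding remarks

Loss optimality of the Mallows weights follows from an upper bound on the excess loss and a lower bound on the smallest loss. Convexity reduces each to $K$ inner products. Under Conditions 0–2, the factor $K^{2G}$ in the growth condition is sufficient, and no power of $K$ below $2G-1$ is sufficient when $G\ge2$. We have not determined the best power between these two. Nor have we treated optimality with data-driven tuning parameters, or the separate weight consistency theorem of ZWZY.

## Appendix A. Proofs

Below, $C$ denotes constants depending only on $(G,\kappa,\underline\sigma)$. Put $\bar\sigma=\kappa^{1/(4G)}$, so that $\|\Omega^{1/2}\|\le\bar\sigma$. The vector $z=\Omega^{-1/2}\varepsilon$ has independent coordinates with mean zero, variance one and $4G$th moments at most $\kappa/\underline\sigma^{4G}$.

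For such a vector, Theorem 2 of Whittle (1960) gives $\mathbf E|a^Tz|^{2G}\le C\|a\|^{2G}$ and $\mathbf E|z^TAz-tr(A)|^{2G}\le C\|A\|_F^{2G}$ for every nonrandom vector $a$ and square matrix $A$. Therefore

$$\mathbf E\,|a^Tz+z^TAz-tr(A)|^{2G}\le C(\|a\|^2+\|A\|_F^2)^G.\tag{A.1}$$

This is the only outside result we use. For $G=1$ it is elementary, because each of $\sum_ia_iz_i$, $\sum_iA_{ii}(z_i^2-1)$ and $\sum_{i<j}(A_{ij}+A_{ji})z_iz_j$ is a sum of uncorrelated terms.

### Proof of Theorem 1

Let $e_k=M_kY-\mu$ and $e(W)=\sum_kw_ke_k$, so that $L(W)=\|e(W)\|^2$ on $H$. Let $W^\circ$ minimise $R$ over $H$, and put $e_\circ=e(W^\circ)$. For a random vector $g$, define

$$\Delta(g)=\max_{1\le k\le K}|e_k^Tg-\mathbf E(e_k^Tg)|.$$

By linearity, $|e(W)^Tg-\mathbf E\{e(W)^Tg\}|\le\Delta(g)$ for all $W\in H$.

*Step 1: the excess loss.* Since $Y-\hat\mu(W)=\varepsilon-e(W)$ and $F_k=\mathbf E(e_k^T\varepsilon)$,

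$$HC_g(W)-\|\varepsilon\|^2=L(W)-2\big[e(W)^T\varepsilon-\mathbf E\{e(W)^T\varepsilon\}\big].$$

Thus $\hat W^*$ minimises a function that is within $2\Delta(\varepsilon)$ of $L$ on $H$, and

$$L(\hat W^*)\le\inf_HL+4\Delta(\varepsilon).\tag{A.2}$$

*Step 2: the smallest loss.* For $W\in H$, the derivative of $R$ at $W^\circ$ in the direction $W-W^\circ$ is $2[\mathbf E\{e(W)^Te_\circ\}-\xi_N]$. It is nonnegative because $W^\circ$ is a minimiser. Expanding $\|e(W)-e_\circ\|^2\ge0$ now gives

$$L(W)\ge2e(W)^Te_\circ-e_\circ^Te_\circ\ge2\{\xi_N-\Delta(e_\circ)\}-\{\xi_N+\Delta(e_\circ)\}=\xi_N-3\Delta(e_\circ).\tag{A.3}$$

*Step 3: one moment bound.* Write $e_k=b_k+B_kz$, with $b_k=(M_k-I)\mu$ and $B_k=M_k\Omega^{1/2}$. Then $R_k=\|b_k\|^2+\|B_k\|_F^2$ and $\|B_k\|\le\bar\sigma\rho$.

Both $g=\varepsilon$ and $g=e_\circ$ have the form $c+Bz$ with $\|c\|^2\le\xi_N\le R_k$ and $\|B\|\le\bar\sigma\rho$. For $\varepsilon$, take $c=0$ and $B=\Omega^{1/2}$. For $e_\circ$, take $c=\mathbf Ee_\circ$ and $B=\sum_kw_k^\circ B_k$.

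The variable $e_k^Tg-\mathbf E(e_k^Tg)$ therefore has the form in (A.1), with

$$a=B_k^Tc+B^Tb_k,\qquad A=B_k^TB,\qquad \|a\|\le2\bar\sigma\rho\sqrt{R_k},\qquad \|A\|_F\le\bar\sigma\rho\sqrt{R_k}.$$

Bounding the maximum over $k$ by the sum, we obtain

$$\mathbf E\,\Delta(g)^{2G}\le C\rho^{2G}\sum_{k=1}^KR_k^G=C\eta_N\xi_N^{2G},\qquad g\in\{\varepsilon,e_\circ\}.\tag{A.4}$$

By Markov's inequality, both $\Delta(\varepsilon)$ and $\Delta(e_\circ)$ are at most $t\xi_N/7$ with probability at least $1-Ct^{-2G}\eta_N$. On this event, (A.3) gives $\inf_HL\ge4\xi_N/7$, and (A.2) bounds the excess loss by $4t\xi_N/7$. This proves (2), and hence (3).

Finally, Condition 2 gives $\rho=O(K)$, which proves (b). Case (a) follows because $K^{2G}=O(K^2)$ when $G=1$ or $K$ is bounded. □

### Proof of Theorem 2

Estimating the variances adds $2\sum_kw_kd_k$ to (1), where $d_k$ is $tr(P_k)(\hat\sigma_k^2-\sigma_k^2)$ or $tr(P_k)(\hat\sigma^2-\sigma^2)$. This adds $4\max_k|d_k|$ to the right side of (A.2), and leaves (A.3) and (A.4) unchanged. It therefore suffices to show that $\max_k|d_k|=o_p(\xi_N)$.

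Fix $k$. Let $J=\{k\}$ in the heteroscedastic case and $J=\{1,\dots,K\}$ in the homoscedastic case. The subsets in $J$ contain $N_J$ observations with a common variance $\tau^2$. Denote the corresponding subvectors by $Y_J$, $\mu_J$ and $z_J$. Put $Q=diag(I-P_j:j\in J)$ and $h=tr(P_k)/N_J$. Then $0\preceq Q\preceq I$, $h\le\tilde p\le1$, and

$$d_k=h(\|QY_J\|^2-N_J\tau^2).$$

Since $0\preceq I-Q^2\preceq2(I-Q)$,

$$|\mathbf Ed_k|=h\,\big|\,\|Q\mu_J\|^2-\tau^2tr(I-Q^2)\big|\le2\gamma_N.\tag{A.5}$$

The variable $d_k-\mathbf Ed_k$ has the form in (A.1) in the coordinates $z_J$, with $a=2h\tau Q^2\mu_J$ and $A=h\tau^2Q^2$. By the Cauchy–Schwarz inequality, and because $\tau P_k$ is a submatrix of $B_k$,

$$\|a\|^2\le4\bar\sigma^2\gamma_N,\qquad \|A\|_F^2\le\tau^4\{tr(P_k)\}^2/N_J\le\tau^4\|P_k\|_F^2\le\bar\sigma^2R_k .$$

For large $N$, Condition 4 gives $\gamma_N\le\xi_N\le R_k$ for all $k$. Hence

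$$\mathbf E\max_k|d_k-\mathbf Ed_k|^{2G}\le C\sum_{k=1}^KR_k^G\le C\eta_N\xi_N^{2G}.$$

Together with (A.5) and Condition 4, this gives $\max_k|d_k|=o_p(\xi_N)$. □

## References

Bellec, P.C. Optimal bounds for aggregation of affine estimators. Annals of Statistics 2018;46(1):30–59.

Cui, B., Yang, Y. Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. 2026; arXiv:2611.40981.

Dobriban, E., Sheng, Y. WONDER: Weighted one-shot distributed ridge regression in high dimensions. Journal of Machine Learning Research 2020;21(66):1–52.

Frank, M., Wolfe, P. An algorithm for quadratic programming. Naval Research Logistics Quarterly 1956;3:95–110.

Hansen, B.E. Least squares model averaging. Econometrica 2007;75(4):1175–1189.

Hoerl, A.E., Kennard, R.W. Ridge regression: Biased estimation for nonorthogonal problems. Technometrics 1970;12(1):55–67.

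Li, K.C. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. Annals of Statistics 1987;15(3):958–975.

Peng, J. Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. 2025; arXiv:2505.02637.

Peng, J. Optimal rates for aggregation of affine estimators. 2026; arXiv:2609.07166.

Wan, A.T.K., Zhang, X., Zou, G. Least squares model averaging by Mallows criterion. Journal of Econometrics 2010;156(2):277–283.

Whittle, P. Bounds for the moments of linear and quadratic forms in independent variables. Theory of Probability and Its Applications 1960;5(3):302–305.

Wolfe, P. Finding the nearest point in a polytope. Mathematical Programming 1976;11:128–149.

Xu, W., Zhang, X. On asymptotic optimality of least squares model averaging when true model is included. 2024; arXiv:2411.09258.

Zhang, H., Wan, A.T.K., You, K., Zou, G. Distributed Mallows model averaging for ridge regressions. Acta Mathematica Sinica, English Series 2025;41.

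Zhang, H., Wan, A.T.K., Zou, G., You, K. Distributed Mallows $C_L$ averaging for ridge regressions. Manuscript, n.d.

Zhang, X. A new study on asymptotic optimality of least squares model averaging. Econometric Theory 2021;37(2):388–407.

Zhang, Y., Duchi, J., Wainwright, M. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. Journal of Machine Learning Research 2015;16:3299–3340.
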